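# Undoing Rerandomization: Draws, Evaluations, and Robustness

Claude

*Autonomous unpublished manuscript*

*An experimenter draws $K$ random assignments of $N$ participants, keeps the one that scores highest on a balance criterion, and uses binary outcomes to choose between two policies. Banerjee, Chassang, Montero, and Snowberg (2020) bound her loss by $2\sqrt{\ln K/N}$. We determine how far this bound can be lowered if she sees the $K$ scores and can evaluate the criterion, as a black box, $Q\ge1$ more times on average. In the worst case over criteria and states, the smallest attainable loss is $\sqrt{\max\{\ln(K/Q),0\}/(2N)}$, up to an additive $O(1/\sqrt N+\ln K/N)$. Hence, when $\ln K=O(\sqrt N)$, the $1/\sqrt N$ guarantee of a standard randomized trial can be restored if and only if $Q$ is at least of order $K$.*

In this paper, we ask how much work it takes to recover the robustness given up by rerandomizing. Banerjee, Chassang, Montero, and Snowberg (2020, henceforth BCMS) show that a standard randomized controlled trial (RCT) loses at most $\sqrt{1/N}$ relative to first-best. Their Proposition 4 shows that keeping the best of $K\geq2$ assignments loses at most $2\sqrt{\ln K/N}$, whatever the balance criterion. The policy rule behind this guarantee compares average outcomes across groups and never consults the criterion again. Yet an experimenter who has scored $K$ assignments can presumably score more, and use them to learn how her selection distorted the experiment.

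We show that such evaluations help only through the ratio $K/Q$. With few evaluations, no policy rule improves the order of the BCMS bound. With $K$ evaluations, the term $\sqrt{\ln K/N}$ disappears. Our lower and upper bounds have the same leading term, including its constant, at every budget in between.

*Related work.—*Morgan and Rubin (2012) advocate accounting for rerandomization in the analysis. Li, Ding, and Rubin (2018) and Wang and Li (2022, 2023) develop the large-sample theory of the difference in means under Mahalanobis criteria. For arbitrary designs, the closest work is by Chen, Valiant, and Valiant (2020). They compute approximately worst-case optimal linear estimators from a number of samples of the design that is polynomial in the population size and the inverse accuracy. Each sample of a rerandomized design costs $K$ evaluations, whereas our rule needs only $K$ evaluations in total. We know of no earlier lower bound on the evaluations needed to analyze a rerandomized experiment. The tools we borrow are credited where they are used.

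## A. Framework

We use the fixed-sample model of BCMS. There is an even number $N$ of participants. A state $p\in[0,1]^{2N}$ gives each participant $i$ success probabilities $p_i^1$ under treatment and $p_i^0$ under control. Policy $a\in\{0,1\}$ yields $p^a\equiv\frac1N\sum_ip_i^a$, and $\Delta\equiv p^1-p^0$.

Let $E\equiv\{v\in\{-1,1\}^N:\sum_iv_i=0\}$ be the set of assignments, with $v_i=1$ denoting treatment, and let $\nu$ be the uniform distribution on $E$. Given the implemented assignment $z$, outcomes $y_i\in\{0,1\}$ are drawn independently with the corresponding success probabilities. The *loss* of a policy rule is $\max\{p^0,p^1\}-\mathbb E[p^a]$.

*Designs.—*A *criterion* is a function $B:E\to[0,1]$. We consider two designs.

- Under *$K$-rerandomization*, assignments $v^1,\dots,v^K$ are drawn independently from $\nu$, and $z$ is the first draw with the highest score.
- Under *constrained randomization*, $B=\mathbf 1_A$ for a set $A$ with $\nu(A)\ge1/K$, and $z$ is uniform on $A$. This is the design in Proposition 5 of BCMS.

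*Policy rules.—*A *$Q$-rule* knows $N$ and $K$ and observes $(z,y)$. Under rerandomization it also observes the scores $B(v^1),\dots,B(v^K)$. It may randomize, and may evaluate $B$ at adaptively chosen assignments, but has no other access to $B$. For every criterion and state, it must use at most $Q$ evaluations in expectation. The empirical success rule of BCMS, which sets $a=1$ exactly when the treated group has a strictly higher average outcome, is a $Q$-rule for every $Q$.

Define
$$
R(N,K,Q)\equiv\inf_{Q\text{-rules}}\ \sup_{B,\,p}\ \big(\text{loss under $K$-rerandomization}\big),
$$
and define $R_\dagger(N,K,Q)$ in the same way for constrained randomization. Throughout, $K,Q\ge1$ and
$$
\ell\equiv\max\{\ln(K/Q),0\},\qquad \rho\equiv\frac1{\sqrt N}+\frac{\ln K}{N}.
$$
In the propositions and proofs, constants implicit in $O(\cdot)$ are absolute.

*Why arbitrary criteria?—*BCMS interpret balance as subjective expected utility. This interpretation places no restriction on the criterion.

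**LEMMA 1:** *For every criterion $B$, there is a prior under which the subjective expected utility of running assignment $v$ and following the empirical success rule is $\frac12-\frac{1-B(v)}{2|E|}$.*

**Proof of Lemma 1:** For $w\in E$, let $p(w)$ be the state with $p_i^0=0$ and $p_i^1=\mathbf 1_{w_i=-1}$ for all $i$. If $v=w$, all outcomes are zero, so the rule sets $a=0$ and earns $0$. Any other $v\in E$ treats some participant with $w_i=-1$, so the rule sets $a=1$ and earns $1/2$. Put mass $(1-B(w))/|E|$ on each $p(w)$, and the remaining mass on the state in which all success probabilities are $1/2$. ■

## B. The Trade-off between Evaluations and Robustness

**PROPOSITION 1:** *There is an absolute constant $C$ such that, for all even $N$ and all $K,Q\ge1$,*
$$
\left|R(N,K,Q)-\sqrt{\frac{\ell}{2N}}\right|\le C\rho
\qquad\text{and}\qquad
\left|R_\dagger(N,K,Q)-\sqrt{\frac{\ell}{2N}}\right|\le C\rho .
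$$

Two consequences follow. First, suppose that $K\to\infty$, that $\ln K=o(N)$, and that $Q=K^{t}$ for a fixed $t\in[0,1)$. Then
$$
R(N,K,Q)=(1+o(1))\sqrt{\frac{(1-t)\ln K}{2N}}.
$$
The constant $2$ of BCMS can therefore be lowered to $\sqrt{(1-t)/2}$ and no further. Second, along any sequence with $\ln K=O(\sqrt N)$, the loss is $O(1/\sqrt N)$ if and only if $K/Q$ stays bounded.

The lower bound comes from a criterion that splits its selectivity in two. It spends a factor of about $K/Q$ favoring assignments that mask the treatment effect. It spends the remaining factor of about $Q$ rejecting assignments at random. The decision-maker then finds no second acceptable assignment, and cannot tell in which direction the first was distorted. Concealing a distribution by random thinning is a device from the theory of pseudorandomness (Goldreich and Krawczyk, 1992).

*Symmetry and disclosure.—*Common criteria satisfy $B(v)=B(-v)$, so that each participant is treated with probability $1/2$ and the difference in means is unbiased. An experimenter could also retain her discarded assignments. Even together, these safeguards reduce the leading term by at most a constant factor.

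**PROPOSITION 2:** *Under $K$-rerandomization, restrict attention to criteria with $B(v)=B(-v)$, and let $Q$-rules also observe $v^1,\dots,v^K$. Every such rule has worst-case loss at least $\frac1{16}\sqrt{\ell/(2N)}-O(\rho)$.*

*Scope.—*The upper bound in Proposition 1 applies to every criterion. The lower bounds concern the worst criterion, and do not rule out cheaper corrections for one with known structure, such as a Mahalanobis distance. We have not optimized $C$, so the results describe rates and leading constants rather than performance at a moderate value such as $K=100$.

## C. Correcting for Rerandomization

We begin by reducing rerandomization to constrained randomization. For each $k$, let
$$
A_k\equiv\{v\in E: B(v)>B(v^l)\text{ for all }l<k,\ \ B(v)\ge B(v^l)\text{ for all }l>k\}.
$$
Draw $k$ is selected exactly when $v^k\in A_k$, and $A_k$ depends only on the other draws. Let $k^*$ be the selected index and $A\equiv A_{k^*}$. Then
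$$
z\text{ is uniform on }A\text{ given }A,\qquad \mathbb E\left[1/\nu(A)\right]\le K. \tag{1}
$$
The inequality holds because each index $k$ contributes at most one to the expectation. Given the recorded scores, one evaluation of $B$ tests membership in $A$. Constrained randomization satisfies (1) by definition.

*Probes and twins.—*Let $q\equiv Q/6$, and let $[v]_i$ be the set of assignments that agree with $v$ on participants $1,\dots,i-1$. To *probe $v$ at $i$*, draw a Poisson number of independent uniform elements of $[v]_i$, with mean
$$
n_i(v)\equiv\frac qN\,2^{i-1}\nu([v]_i),
$$
and test each for membership in $A$. The probe *succeeds* if one of them belongs to $A$, and then returns the first that does. The estimate is built as follows.

1. Probe $z$ at each $i=1,\dots,N$. Let $I_i$ indicate success. If $I_i=1$, call the returned assignment $z^i$ a *twin*.
2. Probe each twin $z^i$ at $i+1,i+2,\dots$ until a probe succeeds. Let $T_i'$ be the index of that probe, or $N+1$ if there is none. These probes create no new twins.
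3. Set
$$
c_j\equiv\sum_{i:\,I_i=1}\mathbf 1_{i\le j<T_i'}\,z^i_j,\qquad
\hat\Delta\equiv\frac1N\sum_{j=1}^N(2y_j-1)(z_j-c_j).
$$

Without the terms $c_j$, this is the difference in means. Each twin supplies a placebo comparison over a stretch of participants, which we subtract. The weights can be computed before any outcome is observed.

**PROPOSITION 3:** *Under (1), this procedure uses at most $Q$ evaluations in expectation, and in every state*
$$
\mathbb E\left[\left(|\hat\Delta-\Delta|-\sqrt{2\ell/N}\right)_+\right]=O(\rho).
$$

The intuition is that distortion makes resampling cheap. The chance of finding a twin at $i$ grows with the likelihood ratio of the first $i-1$ assignments relative to coin flips. Twins start to appear once this ratio reaches about $K/Q$, and only the distortion accumulated before then goes uncorrected.

The construction has several antecedents. Estimators based on sequential conditional probabilities go back to Raj (1956). Borusyak and Hull (2023) recenter treatments using simulated assignments. Etesami, Mahloujifar, and Mahmoody (2020) explore a black-box set through random continuations of a prefix. Our twins form a decoupled tangent sequence in the sense of de la Peña and Giné (1999).

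*Preserving subjective performance.—*The correction adds noise, which could offset the gains from balance. A decision-maker can limit this by using $\hat\Delta$ only as a veto.

**COROLLARY 1:** *Fix either design, any policy rule $\alpha_0$, and $\delta\in(0,1)$. With $K$ additional evaluations in expectation, $\alpha_0$ can be modified so that, in every state, its loss is $O(\rho/\delta)$ and its probability of choosing an inferior policy rises by at most $\delta$.*

## D. Proofs

The lower bounds rely on the following family of instances.

**LEMMA 2:** *Let $x>0$ and $\varepsilon\in(0,1]$. Set $\beta\equiv\tanh(x/\sqrt N)$ and $\Gamma\equiv\exp(x^2/2+x)$. There is a joint distribution of a sign $\theta\in\{-1,1\}$, a state $p$, a set $A\subset E$, and an assignment $z$ such that:*

*(a) given $(\theta,p,A)$, the assignment $z$ is uniform on $A$;*

*(b) $\theta\Delta\ge0$ and $\mathbb E\big||\Delta|-\beta\big|\le\beta^2+2/\sqrt N$;*

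*(c) $\mathbb E|\nu(A)-\varepsilon|\le\varepsilon^2\Gamma+2|E|^{-1/2}$;*

*(d) any randomized procedure that observes $(z,y)$ and makes at most $M$ tests of membership in $A$ guesses $\theta$ incorrectly with probability at least $1/2-M\varepsilon\Gamma$.*

**Proof of Lemma 2:** Let $\gamma\equiv x/\sqrt N$.

*Step 1: masking the effect.* We start from a reference distribution. Draw $\theta$ uniformly. Independently for each $i$, with probability $\beta$ make $i$ a *responder*, with $(p_i^1,p_i^0)=(\frac{1+\theta}2,\frac{1-\theta}2)$. Otherwise set $(p_i^1,p_i^0)$ to $(0,0)$ or $(1,1)$ with equal probabilities. Write $\omega\equiv(\theta,p)$, and draw $z\sim\nu$ independently of $\omega$.

Outcomes are determined by $(\omega,z)$. Let $s_i\equiv z_i(2y_i-1)$ and $S\equiv\sum_is_i$. Given $(\theta,z)$, the signs $s_i$ are independent with mean $\theta\beta$, so the vector $s$ has probability $(2\cosh\gamma)^{-N}e^{\gamma\theta S}$. Define
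$$
g_\omega(z)\equiv e^{-2\gamma(\theta S)_+}\in(0,1].
$$
The product of these two expressions is $(2\cosh\gamma)^{-N}e^{-\gamma|S|}$, which does not involve $\theta$. For uniform signs, $\mathbb E|S|\le\sqrt N$. Hence, by Jensen's inequality, the reference mean $\bar g$ of $g_\omega(z)$ satisfies
$$
\bar g\ge(\cosh\gamma)^{-N}e^{-\gamma\sqrt N}\ge1/\Gamma .
$$

From now on, let $(\omega,z)$ have density $g_\omega(z)/\bar g$ with respect to the reference distribution. Then $\theta$ is uniform and independent of $(z,s)$, and therefore of $(z,y)$. With $G_\omega\equiv\sum_v\nu(v)g_\omega(v)$, the marginal density of $\omega$ is $G_\omega/\bar g$. Thus
$$
\mathbb E[1/G_\omega]=1/\bar g\le\Gamma. \tag{2}
$$

We now prove (b). The number of responders is $N\theta\Delta$. The reweighting depends only on $(\theta,s)$. So, given $(\theta,z,s)$, each of the $(N+\theta S)/2$ participants with $s_i=\theta$ is independently a responder with probability $2\beta/(1+\beta)$, and no one else is. It follows that $|\Delta|$ has conditional standard deviation at most $1/(2\sqrt N)$. Its conditional mean is $\beta(1+\theta S/N)/(1+\beta)$, which is within $\beta^2+|S|/N$ of $\beta$. Finally, $s$ has the uniform distribution reweighted by a decreasing function of $|S|$, so $\mathbb E|S|\le\sqrt N$. This gives (b).

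*Step 2: hiding the criterion.* Given $\omega$, and independently of $z$, form $A_0$ by including each $v\in E$ independently with probability $\eta g_\omega(v)$, where $\eta\equiv\min\{1,\varepsilon/G_\omega\}$. Let $A\equiv A_0\cup\{z\}$. For any $F\subset E$ and $v\in F$,
$$
\operatorname{Prob}(A=F,\ z=v\mid\omega)=\frac{1}{|E|\,G_\omega\,\eta}\prod_{w\in F}\eta g_\omega(w)\prod_{w\notin F}\big(1-\eta g_\omega(w)\big).
$$
The right-hand side does not depend on $v$, which proves (a).

Given $\omega$, the variable $\nu(A_0)$ has mean $\min\{\varepsilon,G_\omega\}$ and variance at most $1/|E|$. Moreover, $|\nu(A)-\nu(A_0)|\le1/|E|$ and $(\varepsilon-G_\omega)_+\le\varepsilon^2/G_\omega$. Together with (2), this proves (c).

For (d), run the procedure with its tests answered as if the set were $\{z\}$. Its guess is then a function of $(z,y)$ and independent randomness, so it is wrong with probability $1/2$. The true run differs only if one of the at most $M$ assignments tested in this run lies in $A_0$. Given $\omega$, $z$, and the procedure's randomness, this has probability at most $M\varepsilon/G_\omega$. Inequality (2) concludes the proof. ■

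**Proof of Proposition 1:**

*Step 1: upper bounds.* We use Proposition 3, proved below, with a randomized rule of the kind familiar from treatment choice under partial identification (Manski, 2007; Stoye, 2012). Let $r\equiv(\sqrt{2\ell}+1)/\sqrt N$. Choose $a=1$ with probability $\frac12+\frac{\hat\Delta}{2r}$, truncated to $[0,1]$.

Suppose $\Delta>0$, the other case being symmetric. Let $\xi\equiv(|\hat\Delta-\Delta|-r)_+$. As $\hat\Delta\ge\Delta-r-\xi$, the conditional probability $\pi$ of choosing $a=0$ is at most $\big(1-\frac{\Delta-\xi}{2r}\big)_+$. Hence
$$
\Delta\pi\le\xi+(\Delta-\xi)_+\Big(1-\frac{\Delta-\xi}{2r}\Big)_+\le\xi+\frac r2 .
$$
Taking expectations gives a loss of at most $\sqrt{\ell/(2N)}+O(\rho)$ under either design.

*Step 2: parameters for the lower bounds.* Let $x\equiv\sqrt{2\ell}-2$. If $x<1$ or $\ln K>N/8$, then $\sqrt{\ell/(2N)}\le2\rho$ and there is nothing to prove. Otherwise $1\le x\le\sqrt N/2$ and $\ell=x^2/2+2x+2$. In particular, $\Gamma\le e^{-x}K/Q$ and $2x\le K$.

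We apply Lemma 2 with $M=2xQ$ and values $\varepsilon\le2x/K$. As $|E|\ge2^{N/2}$,
$$
M\varepsilon\Gamma\le4x^2e^{-x}=O(1/x),\qquad
\zeta\equiv K\,\mathbb E|\nu(A)-\varepsilon|\le4x^2e^{-x}+2e^{-N/25}=O(1/x). \tag{3}
$$

Say that a rule *errs* if $2a-1\ne\theta$. An error costs $|\Delta|$. Note that $x/\sqrt N-x^2/N\le\beta\le x/\sqrt N$ and $x^2/N\le2\rho$. By Lemma 2(b), for any $\pi\in[0,1]$,
$$
\operatorname{Prob}(\text{error})\ge\pi-O(1/x)
\quad\Longrightarrow\quad
\mathbb E\big[|\Delta|\mathbf 1_{\text{error}}\big]\ge\pi\sqrt{2\ell/N}-O(\rho). \tag{4}
$$
The same implication holds with any other event in place of an error.

Given a $Q$-rule, its *capped version* stops and sets $a=0$ rather than exceed $xQ$ evaluations. We extend it arbitrarily to inputs that cannot arise. By Markov's inequality, capping changes the decision with probability at most $1/x$, for every admissible criterion and every state.

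*Step 3: rerandomization.* Take $\varepsilon=x/K$, draw $(\theta,p,A)$ from Lemma 2, and let $B=\mathbf 1_A$. Given $(\theta,p,A)$, the scores are independent Bernoulli variables with mean $\nu(A)$. Given also a score vector that is not identically zero, the selected assignment is uniform on $A$.

Consider an auxiliary experiment in which the selected assignment is the $z$ of Lemma 2, and the scores are Bernoulli variables with mean $\varepsilon$, independent of each other and of everything else. By Lemma 2(a), the two experiments can be coupled to agree except with probability $\zeta+(1-\varepsilon)^K\le\zeta+e^{-x}$.

In the auxiliary experiment the scores are merely independent randomness. By Lemma 2(d) and (3), the capped rule errs there with probability at least $1/2-O(1/x)$. The same bound therefore holds for the original rule in the actual experiment. By (4), its loss averaged over $(B,p)$ is at least $\sqrt{\ell/(2N)}-O(\rho)$, and so is its worst-case loss.

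*Step 4: constrained randomization.* Take $\varepsilon=2/K$. By Markov's inequality, $\operatorname{Prob}(\nu(A)<1/K)\le\zeta$. Apply Lemma 2(a) and (d) to the capped rule. With probability at least $1/2-O(1/x)$, the set $A$ is admissible and the original rule errs. Applying (4) to this event proves the lower bound on $R_\dagger$. ■

**Proof of Proposition 2:** We keep the parameters of Step 2 above, take $\varepsilon=1/(8K)$, and let $B=\mathbf 1_{A\cup(-A)}$. One evaluation of $B$ can be answered by two tests of membership in $A$.

Consider an auxiliary experiment in which $z$ is placed at a uniformly random position among the $K$ draws, and the other draws are independent samples from $\nu$. The rule is shown a score of one at the position of $z$ and zero elsewhere. By Lemma 2(d) and (3), the capped rule errs with probability at least $1/2-O(1/x)$. Let $\mathcal O$ be the event that none of the other draws lies in $A\cup(-A)$. Its complement has probability at most $2K\,\mathbb E[\nu(A)]\le1/4+2\zeta$.

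In the actual experiment, consider the event that exactly one draw lies in $A\cup(-A)$, that this draw lies in $A$, and that the capped rule errs. Given $(\theta,p,A)$, Lemma 2(a) implies that its probability is
$$
K\nu(A)\cdot\operatorname{Prob}_{\text{aux}}(\mathcal O\text{ and error}\mid\theta,p,A).
$$
The expectation of this quantity is at least
$$
\tfrac18\operatorname{Prob}_{\text{aux}}(\mathcal O\text{ and error})-\zeta\ge\tfrac1{32}-O(1/x).
$$
Removing the cap costs at most another $1/x$. The result follows from (4) with $\pi=1/32$. ■

**Proof of Proposition 3:** We condition on $A$ until the last step and write $\kappa\equiv1/\nu(A)$. For $v\in A$, let $m_j(v)$ be the mean of the $j$th coordinate of a uniform element of $A\cap[v]_j$. Write $m_j\equiv m_j(z)$ and
$$
\lambda_j\equiv q\,2^{j-1}\nu(A\cap[z]_j),\qquad j=1,\dots,N+1.
$$
Then $\lambda_1=q/\kappa$ and $\lambda_{j+1}=\lambda_j(1+m_jz_j)>0$. Given $z$, the indicators $I_j$ are independent, with
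$$
\operatorname{Prob}(I_j=0\mid z)=e^{-\lambda_j/N}. \tag{5}
$$

Let $\mathcal F_j$ be generated by $z_1,\dots,z_{j-1}$ and $I_1,\dots,I_j$, with $I_{N+1}\equiv0$. As $\lambda_j$ depends only on the first $j-1$ coordinates, $z$ is uniform on $A\cap[z]_j$ given $\mathcal F_j$. In particular, $\mathbb E[z_j\mid\mathcal F_j]=m_j$. Let $T_i$ be the first $j>i$ with $I_j=1$, or $N+1$ if there is none.

*Step 1: twins are conditional copies.* A twin $z^i$ is uniform on $A\cap[z]_i$, and is subsequently probed in the same way as $z$. This gives the following property.

> (T) Given $\mathcal F_{N+1}$, the pairs $(z^i,T_i')$ with $I_i=1$ are independent, and each has the conditional distribution of $(z,T_i)$ given $\mathcal F_i$.

We first count evaluations. The standard bounds $2^{-n}\binom nk\le n^{-1/2}$ and $|E|\ge2^N/\sqrt{2N}$ give $2^{i-1}\nu([v]_i)\le\sqrt{2N/(N-i+1)}$. Hence $\sum_in_i(v)\le2\sqrt2\,q$ for all $v$, which bounds the expected cost of probing $z$. By (T), the expected cost of probing twins is
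$$
\mathbb E\sum_iI_i\sum_{i<j\le\min\{T_i,N\}}n_j(z)\le2\sqrt2\,q,
$$
since the inner sums with $I_i=1$ run over disjoint ranges. The total is at most $4\sqrt2\,q\le Q$.

We next show that overlaps between twins are harmless. For every $j$ and every $f:A\to[0,\infty)$,
$$
\mathbb E\Big[\Big(\sum_{i:\,I_i=1}\mathbf 1_{i\le j<T_i'}f(z^i)\Big)^2\Big]\le5\,\mathbb E[f(z)^2]. \tag{6}
$$
Let $X_i\equiv I_i\mathbf 1_{i\le j<T_i}f(z)$. At most one $X_i$ is nonzero. Let $h_i\equiv\mathbb E[X_i\mid\mathcal F_i]$ and $H\equiv\sum_ih_i$. As in the dual Doob inequality (Burkholder, Davis, and Gundy, 1972),
$$
\mathbb E[H^2]\le2\,\mathbb E\sum_ih_i\sum_{l\le i}h_l=2\,\mathbb E\sum_iX_i\sum_{l\le i}h_l\le2\,\mathbb E[f(z)H].
$$
By the Cauchy–Schwarz inequality, $\mathbb E[H^2]\le4\,\mathbb E[f(z)^2]$. By (T), the sum in (6) has conditional mean $H$ given $\mathcal F_{N+1}$, and its expected conditional variance is at most $\sum_i\mathbb E[X_i^2]\le\mathbb E[f(z)^2]$. This proves (6). Taking $f=1$ gives $\mathbb E[c_j^2]\le5$.

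*Step 2: outcome noise and treatment effects.* Let $u_j\equiv p_j^1+p_j^0-1$ and $d_j\equiv p_j^1-p_j^0$, both in $[-1,1]$. Write $2y_j-1=u_j+d_jz_j+\xi_j$. Given $z$ and all probes, the terms $\xi_j$ are independent, with mean zero and variance at most one. We have
$$
N(\hat\Delta-\Delta)=\sum_ju_j(z_j-c_j)-\sum_jd_jz_jc_j+\sum_j\xi_j(z_j-c_j). \tag{7}
$$
The last sum has second moment at most $\sum_j\mathbb E[(z_j-c_j)^2]\le12N$.

For the middle sum, generate $z$ and its twins in parallel, one coordinate at a time. At stage $j$, first determine which probes at $j$ succeed, and start a new twin if $I_j=1$. The probabilities involved depend only on earlier coordinates. Let $\mathcal G_j$ denote the history at this point. Then draw the $j$th coordinates of $z$ and of the twins independently, with means given by $m_j(\cdot)$. This reproduces their joint distribution, and shows that
$$
\mathbb E[z_jc_j\mid\mathcal G_j]=m_j\sum_{i:\,I_i=1}\mathbf 1_{i\le j<T_i'}\,m_j(z^i).
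$$
By the Cauchy–Schwarz inequality and (6) with $f=|m_j(\cdot)|$, this has expected absolute value at most $\sqrt5\,\mathbb E[m_j^2]$.

Following Marton (1986), we combine Pinsker's inequality with the chain rule for relative entropy, taken with respect to independent fair signs:
$$
\sum_j\mathbb E[m_j^2]\le2\ln\frac{2^N}{|A|}\le2\ln\big(\kappa\sqrt{2N}\big).
$$
The terms $d_j(z_jc_j-\mathbb E[z_jc_j\mid\mathcal G_j])$ are martingale differences with second moments at most $5$. Therefore
$$
\mathbb E\Big|\sum_jd_jz_jc_j\Big|\le\sqrt{5N}+2\sqrt5\ln\big(\kappa\sqrt{2N}\big). \tag{8}
$$
It remains to control the first sum in (7).

*Step 3: a potential function.* Let $\sigma$ be the first $j\le N$ with $I_j=1$ or $\lambda_j\ge1$, and $N+1$ if there is none. It is a stopping time for $(\mathcal F_j)$. We show that
$$
D\equiv\sum_{j=\sigma}^N\frac{m_j^2}{\sqrt{1+\lambda_j}}\qquad\text{satisfies}\qquad\mathbb E[D]\le16. \tag{9}
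$$

Let $\phi(t)\equiv\operatorname{arcsinh}(t^{-1/2})$ and $\psi(t)\equiv t\phi(t)$, extended continuously by $\psi(0)=0$. Then $0\le\phi(t)\le t^{-1/2}$ and
$$
-\psi''(t)=\frac1{2t\sqrt{1+t}}-\frac1{4(1+t)^{3/2}}\ge\frac1{4t\sqrt{1+t}}.
$$
The last function is convex. Hence, for $0\le b<t$,
$$
\psi(t)-\frac{\psi(t+b)+\psi(t-b)}2=\frac12\int_{-b}^{b}(b-|s|)\big(-\psi''(t+s)\big)\,ds\ge\frac{b^2}{8t\sqrt{1+t}},
$$
and the bound extends to $b=t$ by continuity. As $z_j=\pm1$ with conditional probability $(1\pm m_j)/2$,
$$
\mathbb E[\phi(\lambda_{j+1})\mid\mathcal F_j]=\frac{\psi(\lambda_j(1+m_j))+\psi(\lambda_j(1-m_j))}{2\lambda_j}\le\phi(\lambda_j)-\frac{m_j^2}{8\sqrt{1+\lambda_j}}.
$$
Summing from $\sigma$ to $N$ gives $\mathbb E[D]\le8\,\mathbb E[\lambda_\sigma^{-1/2}\mathbf 1_{\sigma\le N}]$.

If $\sigma\le N$ and $\lambda_\sigma\le t<1$, then $I_\sigma=1$. By (5) and a union bound,
$$
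\operatorname{Prob}(\sigma\le N,\ \lambda_\sigma\le t)\le\mathbb E\sum_{j=1}^N\mathbf 1_{\lambda_j\le t}\frac{\lambda_j}N\le t .
$$
Thus $\mathbb E[\lambda_\sigma^{-1/2}\mathbf 1_{\sigma\le N}]\le1+\int_1^\infty s^{-2}ds=2$, which proves (9).

*Step 4: the corrected stretch.* Partition $\{\sigma,\dots,N\}$ into consecutive blocks, starting a new block at each $j>\sigma$ with $I_j=1$. We claim that
$$
\mathbb E\sum_{\text{blocks }J}\Big(\sum_{j\in J}u_jz_j\Big)^2=O(N). \tag{10}
$$

For $j<l$, the event that $j$ and $l$ share a block is $\mathcal F_l$-measurable. Cross terms therefore vanish, and
$$
\mathbb E\sum_J\Big(\sum_{j\in J}u_j(z_j-m_j)\Big)^2\le N.
$$
It suffices to bound the contribution of the means $m_j$. Let $J^\circ$ be block $J$ without its first element, and let $L_J\equiv\sum_{j\in J^\circ}\sqrt{1+\lambda_j}$. Separating first elements and applying the Cauchy–Schwarz inequality,
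$$
\sum_J\Big(\sum_{j\in J}|m_j|\Big)^2\le2N+2D\max_JL_J, \tag{11}
$$
where an empty maximum is zero. Writing $J(l)$ for the block that contains $l$, the same inequality gives
$$
\sum_JL_J^2\le\sum_J|J|\sum_{j\in J^\circ}(1+\lambda_j)\le N^2+\sum_{l=\sigma}^N\ \sum_{j\in J(l)^\circ}\lambda_j .
$$

Condition on $(z,\sigma)$. The indicators $I_j$ with $j>\sigma$ remain independent and satisfy (5). For $j>l$, membership $j\in J(l)^\circ$ requires $I_{l+1}=\dots=I_j=0$. For $\sigma<j\le l$, it requires $I_j=\dots=I_l=0$. Any nonnegative numbers $b_1,b_2,\dots$ satisfy
$$
\sum_kb_ke^{-(b_1+\dots+b_k)}\le\int_0^\infty e^{-s}ds=1.
$$
Applying this to the numbers $\lambda_j/N$ on each side of $l$ shows that $\sum_{j\in J(l)^\circ}\lambda_j$ has conditional mean at most $2N$. It follows that $\mathbb E[\max_JL_J\mid z,\sigma]\le\sqrt3\,N$. Since $D$ is a function of $(z,\sigma)$, (9) and (11) imply (10).

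We now use the twins. If $I_i=1$, define
$$
W_i\equiv\sum_{i\le j<T_i}u_jz_j,\qquad W_i'\equiv\sum_{i\le j<T_i'}u_jz_j^i,
$$
and otherwise set both to zero. No probe of $z$ succeeds before $\sigma$, so
$$
\sum_ju_j(z_j-c_j)=W_*+W_\circ+\sum_i(W_i-W_i'),\qquad W_*\equiv\sum_{j<\sigma}u_jz_j. \tag{12}
$$
Here $W_\circ$ is the sum of $u_jz_j$ over the first block if $\sigma\le N$ and $I_\sigma=0$, and is zero otherwise. By (10), $\mathbb E[W_\circ^2]+\sum_i\mathbb E[W_i^2]=O(N)$.

Let $w_i\equiv\mathbb E[W_i\mid\mathcal F_i]$. By (T), the terms $W_i'-w_i$ are independent and centered given $\mathcal F_{N+1}$. The terms $W_i-w_i$ are orthogonal as well. Indeed, for $i<l$, the variable $I_l(W_i-w_i)$ is $\mathcal F_l$-measurable, because $I_l=1$ implies $T_i\le l$. Meanwhile, $W_l-w_l=I_l(W_l-w_l)$ has mean zero given $\mathcal F_l$.

Each of the two centered sums therefore has second moment at most $\sum_i\mathbb E[W_i^2]$. We conclude that
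$$
\mathbb E\Big|W_\circ+\sum_i(W_i-W_i')\Big|=O(\sqrt N). \tag{13}
$$

*Step 5: the uncorrected stretch.* For any real $s$,
$$
\mathbb E\left[\frac{e^{su_jz_j}}{1+m_jz_j}\,\middle|\,\mathcal F_j\right]\le\cosh(su_j)\le e^{s^2/2}.
$$
Hence $\lambda_j^{-1}\exp\big(s\sum_{l<j}u_lz_l-s^2(j-1)/2\big)$ is a supermartingale. We also have $\lambda_\sigma\le\max\{\lambda_1,2\}$, since $\lambda_j$ can at most double in one step. Optional stopping yields
$$
\mathbb E[e^{sW_*}]\le(1+2\kappa/q)\,e^{s^2N/2}.
$$

We now average over $A$. By (1), $\mathbb E[1+2\kappa/q]\le1+12K/Q\le13e^\ell$. The Chernoff bound gives $\operatorname{Prob}(|W_*|>t)\le26\exp(\ell-t^2/(2N))$, so that
$$
\mathbb E\Big[\big(|W_*|-\sqrt{2N\ell}\big)_+\Big]\le26\int_0^\infty e^{-t^2/(2N)}dt=O(\sqrt N).
$$
By Jensen's inequality, $\mathbb E[\ln\kappa]\le\ln K$, so the average of (8) is $O(\sqrt N+\ln K)$. Combining these bounds with (7), (12), and (13), and dividing by $N$, concludes the proof. ■

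**Proof of Corollary 1:** With $Q=K$, Proposition 3 gives $\mathbb E|\hat\Delta-\Delta|\le C'\rho$ for an absolute constant $C'$. Let $t\equiv C'\rho/\delta$. Follow the sign of $\hat\Delta$ if $|\hat\Delta|>t$, and follow $\alpha_0$ otherwise. An incorrect veto requires $|\hat\Delta-\Delta|>t$, which has probability at most $\delta$. Whenever the modified rule chooses an inferior policy, $|\Delta|\le t+|\hat\Delta-\Delta|$. Its loss is therefore at most $t+C'\rho$. ■
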